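\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Weighted sampling and the conditional Sanov theorem: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the conditional Sanov theorem of Broniatowski
and Cao for weighted empirical measures. The upper bound is one application of
Jensen's inequality. The lower bound is one change of measure, found by
minimizing a smooth function on a ball. No large deviation theorem, duality
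theorem or steepness condition is used. The original statement can fail at one
radius of the neighborhood; we determine when it does, and prove it in all other
cases.
\end{abstract}

\section{Motivation and context}

Broniatowski and Cao \cite{BC} interpret minimum divergence estimators as Maximum
Likelihood estimators under weighted sampling. Their main result, Theorem 3.1 in
\cite{BC}, concerns the probability that a weighted sample simulated under
$P_\theta$ falls close to the observed weighted sample. This probability decays
exponentially, at a rate given by a divergence which is built from the law of the
weights.

Their proof first establishes a large deviation principle (LDP) on a space of
signed measures. It uses the G\"artner--Ellis theorem, the Dawson--G\"artner
theorem and a duality argument for integral functionals. The moving neighborhood
is then squeezed between two fixed ones.

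We argue directly on the event of interest, which involves only finitely many
sums of weights. The usual difficulty with a direct argument is that there may be
no exponential tilt with a prescribed mean. But the neighborhood is open, so a
tilt with nearly that mean is enough, and such a tilt is found in a few lines
(Lemma \ref{tilt}). Non steep weights, boundary points of the support, cells of
probability zero and the moving center then need no separate treatment in the
lower bound.

The proof consists of Sections \ref{sanov} and \ref{prooflem}. Section
\ref{critical} is not needed for it. There we show that the one radius which we
leave out, when it exists, is a counterexample to the statement in \cite{BC}.

\subsection{Notation}

\subsubsection{Divergences}

Let $S$ be a Polish space and $\mathcal M(S)$ the space of finite signed Borel
measures on $S$. A convex function $\varphi:\R\to[0,\infty]$ and a probability
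measure $P$ define the convex functional
\[
\phi(Q,P):=\int\varphi\Big(\frac{dQ}{dP}\Big)\,dP
\]
for $Q\ll P$, with $\phi(Q,P):=\infty$ for all other $Q$ in $\mathcal M(S)$. For
$\Omega\subset\mathcal M(S)$ we write $\phi(\Omega,P):=\inf_{Q\in\Omega}\phi(Q,P)$.

\subsubsection{Weights}

As in \cite{BC}, the real random variable $W$ has mean $1$ and variance $1$, and
$M(s):=\log Ee^{sW}$ is finite near $0$. It may be infinite elsewhere. We denote
by $\phi^W$ the divergence associated with
\begin{equation}\label{chernoff}
\varphi^W(u):=\sup_{s\in\R}\{su-M(s)\}.
\end{equation}
For integers $K\ge2$ put
\[
M_K(s):=\log E\big[e^{sW}\ind_{\{|W|\le K\}}\big].
\]
Since $EW^2=2$, the event $\{|W|\le K\}$ has positive probability. Thus $M_K$ is
finite and smooth on $\R$, and $M_K(0)\le0$. By monotone convergence
$M_K\uparrow M$ pointwise.

\subsubsection{Neighborhoods}

Fix a Borel partition $A_1,\dots,A_k$ of $S$. For $R$ in $\mathcal M(S)$ and
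$\epsilon>0$ let
\[
V_\epsilon(R):=\Big\{Q\in\mathcal M(S):\max_{j}|Q(A_j)-R(A_j)|<\epsilon\Big\},
\]
and define $\overline V_\epsilon(R)$ in the same way with $\le\epsilon$. On $\R^k$,
$|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the maximum norm, so that
$\|\cdot\|\le|\cdot|$.

\section{Weighted sampling}

Let $P_{\theta_T}$ be the law of the data and $P_\theta$ a candidate law. Put
$p_j:=P_{\theta_T}(A_j)$ and $q_j:=P_\theta(A_j)$. The observed points $x_i$ and
the simulated points $x_{i,\theta}$ are fixed. We only assume that for all $j$
\[
\frac1n\sum_{i=1}^n\ind_{A_j}(x_i)\to p_j,
\qquad
q_{n,j}:=\frac1n\sum_{i=1}^n\ind_{A_j}(x_{i,\theta})\to q_j ,
\]
which is true for almost all i.i.d.\ samples from the two laws. With independent
copies $W_i,W_i'$ of $W$, the two weighted empirical measures are
\[
P_n^W:=\frac1n\sum_{i=1}^nW_i\delta_{x_i},
\qquad
P_{n,\theta}^{W'}:=\frac1n\sum_{i=1}^nW_i'\delta_{x_{i,\theta}} .
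\]
By the strong law of large numbers in each cell, for almost all $(W_i)$,
\begin{equation}\label{center}
p_n:=\big(P_n^W(A_j)\big)_{j\le k}\to p:=(p_j)_{j\le k}.
\end{equation}
We fix such a sequence $(W_i)$, and let $\PP$ and $\EE$ refer to the weights
$W_i'$ alone. This is the conditional probability written
$P_\theta(\,\cdot\,|P_n)$ in \cite{BC}, where the proof likewise keeps the points
and $P_n^W$ fixed. The event under study is
\[
E_n:=\big\{P_{n,\theta}^{W'}\in V_\epsilon(P_n^W)\big\}=\{\|Y_n-p_n\|<\epsilon\},
\qquad Y_n:=\big(P_{n,\theta}^{W'}(A_j)\big)_{j\le k}.
\]

\subsection{The conditional Sanov theorem}\label{sanov}

General LDPs for weighted empirical measures are due to Najim \cite{Najim}, who
removes the steepness assumption, and to Trashorras and Wintenberger \cite{TW},
who allow exchangeable weights. The closest work to ours is that of Broniatowski
and Stummer \cite{BS} on finite spaces; see also \cite{B}. They factorize over the
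cells and pass, by exponential equivalence, to Cram\'er's bounds on the line. That
route still rests on Cram\'er's theorem. Its short proofs use subadditivity and
convex duality, with three cases at the end of the support (Cerf and Petit
\cite{CP}), or relative entropy and a separate duality theorem (Yu \cite{Yu}).

We replace these tools by the following calculus lemma, which is proved in Section
\ref{prooflem}. For $t$ in $\R^k$ let
\[
\Lambda(t):=\sum_{j}q_jM(t_j),\qquad \Lambda_K(t):=\sum_{j}q_jM_K(t_j),
\]
with $0\cdot\infty=0$.

\begin{lem}\label{tilt}
Let $y\in\R^k$ and $c\in\R$ satisfy $\langle t,y\rangle-\Lambda(t)<c$ for all $t$
in $\R^k$. For any $\delta>0$ there exist $K$ and $t$ such that
$z:=\nabla\Lambda_K(t)$ satisfies
\[
|z-y|<\delta\qquad\text{and}\qquad\langle t,z\rangle-\Lambda_K(t)<c .
\]
\end{lem}

Write $V_\epsilon:=V_\epsilon(P_{\theta_T})$ and
$\overline V_\epsilon:=\overline V_\epsilon(P_{\theta_T})$. Call $\epsilon$
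\emph{critical} if
\[
\phi^W(\overline V_\epsilon,P_\theta)<\infty=\phi^W(V_\epsilon,P_\theta).
\]
At most one radius is critical, because
$\overline V_\epsilon\subset V_{\epsilon'}$ for $\epsilon<\epsilon'$.

\begin{theo}\label{main}
Assume that $P_{\theta_T}\ll P_\theta$. For every $\epsilon>0$,
\begin{equation}\label{bounds}
\begin{split}
-\phi^W(V_\epsilon,P_\theta)&\le\liminf_{n\to\infty}\frac1n\log\PP(E_n)\\
&\le\limsup_{n\to\infty}\frac1n\log\PP(E_n)\le-\phi^W(\overline V_\epsilon,P_\theta).
\end{split}
\end{equation}
Unless $\epsilon$ is critical the two bounds coincide, so that
\begin{equation}\label{limit}
\lim_{n\to\infty}\frac1n\log\PP\Big(P_{n,\theta}^{W'}\in V_\epsilon(P_n^W)\Big)
=-\phi^W\big(V_\epsilon(P_{\theta_T}),P_\theta\big).
\end{equation}
\end{theo}

\begin{proof}
\emph{Lower bound.} Let $Q\in V_\epsilon$ and $\phi^W(Q,P_\theta)<c<\infty$, and put
$y_j:=Q(A_j)$. By \eqref{chernoff},
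$t_j\frac{dQ}{dP_\theta}-M(t_j)\le\varphi^W\big(\frac{dQ}{dP_\theta}\big)$.
Integrating over $A_j$ with respect to $P_\theta$ and summing on $j$ gives
$\langle t,y\rangle-\Lambda(t)<c$ for all $t$. Take $K$, $t$, $z$ from Lemma
\ref{tilt} with $\delta:=\epsilon-\|y-p\|>0$. Then $\|z-p\|<\epsilon$.

Let $\widetilde\PP_n$ be the probability under which $W_1',\dots,W_n'$ are
independent and, when $x_{i,\theta}\in A_j$, the weight $W_i'$ has density
$e^{t_jw-M_K(t_j)}\ind_{\{|w|\le K\}}$ with respect to the law of $W$. Then
\[
\frac{d\widetilde\PP_n}{d\PP}\le e^{nL_n},\qquad
L_n:=\langle t,Y_n\rangle-\sum_jq_{n,j}M_K(t_j).
\]
Under $\widetilde\PP_n$ the $j$-th coordinate of $Y_n$ has mean
$q_{n,j}M_K'(t_j)\to z_j$ and variance at most $K^2/n$. By Chebyshev's inequality
and \eqref{center}, in $\widetilde\PP_n$-probability,
\[
\|Y_n-p_n\|\to\|z-p\|<\epsilon,\qquad L_n\to\langle t,z\rangle-\Lambda_K(t)<c .
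\]
Therefore
\[
e^{nc}\,\PP(E_n)\ge\widetilde\PP_n\big(E_n\cap\{L_n<c\}\big)\to1 ,
\]
and $\liminf\frac1n\log\PP(E_n)\ge-c$. Now take the infimum over $c$ and $Q$.

\medskip
\emph{Upper bound.} Let $\ell$ be the $\limsup$ in \eqref{bounds}; we may assume
$\ell>-\infty$. When $\PP(E_n)>0$ put $y_n:=\EE[Y_n\,|\,E_n]$, so that
$\|y_n-p_n\|\le\epsilon$. Choose a subsequence along which
$\frac1n\log\PP(E_n)\to\ell$ and $y_n\to y$; then $\|y-p\|\le\epsilon$. If all the
$M(t_j)$ are finite, Jensen's inequality under $\PP(\,\cdot\,|E_n)$ gives
\[
\PP(E_n)\,e^{n\langle t,y_n\rangle}\le\EE\,e^{n\langle t,Y_n\rangle}
=\exp\Big(n\sum_jq_{n,j}M(t_j)\Big),
\]
whence $\langle t,y\rangle-\Lambda(t)\le-\ell$. Take $t_j=0$ when $q_j=0$, and the
supremum over the other coordinates. This yields
\[
\sum_{j:\,q_j>0}q_j\,\varphi^W(y_j/q_j)\le-\ell .
\]
The left side is $\phi^W(Q,P_\theta)$, where $Q$ has $P_\theta$-density $y_j/q_j$ on
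each cell $A_j$ with $q_j>0$. On the other cells $Q(A_j)=0=p_j$ by absolute
continuity. Hence $Q\in\overline V_\epsilon$, and \eqref{bounds} is proved.

\medskip
\emph{Equality of the bounds.} Suppose that some $R\in V_\epsilon$ has
$\phi^W(R,P_\theta)<\infty$. For $Q\in\overline V_\epsilon$ and $0<\lambda<1$ the
measure $(1-\lambda)Q+\lambda R$ lies in $V_\epsilon$, so that by convexity
\[
\phi^W(V_\epsilon,P_\theta)\le(1-\lambda)\phi^W(Q,P_\theta)+\lambda\phi^W(R,P_\theta).
\]
Letting $\lambda\to0$ shows that the bounds coincide. If there is no such $R$ and
$\epsilon$ is not critical, both bounds equal $-\infty$.
\end{proof}

\subsection{The critical radius}\label{critical}

In \cite{BC} the identity \eqref{limit} is stated for every $\epsilon>0$. The proof
there deduces $\phi^W(P_{\theta_T},P_\theta)<\infty$ from absolute continuity, a
deduction which is not valid in general. We now describe what happens without it.
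Throughout this section $P_{\theta_T}\ll P_\theta$.

Let $a<1<b$ be the essential infimum and supremum of $W$, and let
$D:=\{\varphi^W<\infty\}$. Put $m(u):=\min\{P(W\ge u),P(W\le u)\}$. We have
$Ee^{s(W-u)}\ge m(u)$ for all $s$. If $m(u)=0$, this expectation tends to $0$ as
$s\to+\infty$ or as $s\to-\infty$, by dominated convergence. Hence $D=\{m>0\}$. It
is the interval with endpoints $a$ and $b$, and it contains an endpoint exactly
when that endpoint is an atom of $W$.

If $\phi^W(Q,P_\theta)<\infty$ then $dQ/dP_\theta\in D$ almost everywhere, and so
$Q(A_j)\in q_jD$ for all $j$. Conversely, any such values of the $Q(A_j)$ are
obtained, with finite divergence, from a density which is constant on each cell.
Therefore $\epsilon$ is critical if and only if every interval
$[p_j-\epsilon,p_j+\epsilon]$ meets $q_jD$ and the set
\[
J:=\{j:(p_j-\epsilon,p_j+\epsilon)\cap q_jD=\emptyset\}
\]
is not empty. In that case each $j\in J$ has $q_j>0$, and there is an atom $w_j>0$
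of $W$ such that
\begin{equation}\label{touch}
\sigma_j(p_j-q_jw_j)=\epsilon,\qquad (w_j,\sigma_j)=(b,1)\ \text{ or }\ (a,-1).
\end{equation}

\begin{cor}\label{all}
The identity \eqref{limit} holds for every $\epsilon>0$ under either of the
following conditions:
\begin{enumerate}
\item[(i)] $\phi^W(P_{\theta_T},P_\theta)<\infty$;
\item[(ii)] $b$ is not an atom of $W$, and $a$ is not a positive atom of $W$.
\end{enumerate}
\end{cor}

\begin{proof}
Under (i), $\phi^W(V_\epsilon,P_\theta)$ is finite. Under (ii), \eqref{touch} is
impossible. In both cases no radius is critical.
\end{proof}

Condition (i) is the one used in the proof in \cite{BC}. Condition (ii) covers
Poisson weights and all weights with a continuous distribution. It also holds
whenever $\varphi^W:\R\to[0,\infty]$ is continuous, since $D$ is then open. So if
the description of $\varphi^W$ in \cite{BC} as a $C^2$ function is read as a
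hypothesis on all of $\R$, again every radius is covered.

Critical radii do occur. Let $W$ be uniform on $\{0,2\}$, and let $S$ consist of two
points, each forming a cell. With $p=(\frac34,\frac14)$ and $q=(\frac14,\frac34)$
the radius $\epsilon=\frac14$ is critical. The next result shows that Theorem
\ref{main} leaves out no case in which \eqref{limit} is true under i.i.d.\ sampling.

\begin{proposition}
Let $(x_i)$ and $(x_{i,\theta})$ be drawn as i.i.d.\ samples $(X_i)$ from
$P_{\theta_T}$ and $(X_{i,\theta})$ from $P_\theta$, independent of each other and
of the weights. If $\epsilon$ is critical, then almost surely
$\limsup\frac1n\log\PP(E_n)>-\infty$. Hence \eqref{limit} fails.
\end{proposition}

\begin{proof}
For $j\in J$ put $Z_{n,j}:=\epsilon-\sigma_j\big(P_n^W(A_j)-q_{n,j}w_j\big)$. By
\eqref{touch}, $Z_n=(Z_{n,j})_{j\in J}$ is the average of $n$ centered, square
integrable i.i.d.\ vectors.

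Their covariance matrix is nonsingular. Indeed, let
$f=\sum_{J}u_j\sigma_j\ind_{A_j}$ and $g=\sum_Ju_j\sigma_jw_j\ind_{A_j}$, and suppose
that $g(X_{1,\theta})-W_1f(X_1)$ is constant. By independence both terms are
constant. As $W$ has variance $1$, this forces $f(X_1)=0$ almost surely. So $f$, and
with it $g$, vanishes on a cell with $p_j>0$, and that cell has $q_j>0$. Thus
$g(X_{1,\theta})=0$ almost surely, which gives $u=0$.

By the central limit theorem, the probability that all the $Z_{n,j}$ are positive
has a positive limit. So they are all positive for infinitely many $n$ with positive
probability. By the Hewitt--Savage law \cite{HS} (an event invariant under finite
permutations of an i.i.d.\ sequence has probability $0$ or $1$), this happens almost
surely. Since also $Z_n\to0$, for infinitely many $n$ we have $0<Z_{n,j}<2\epsilon$,
that is
\[
|q_{n,j}w_j-P_n^W(A_j)|<\epsilon\quad\text{for all }j\in J .
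\]
For these $n$, the constraints of $E_n$ with index in $J$ hold if, for each $j\in J$,
all the weights $W_i'$ in $A_j$ equal $w_j$. This has probability at least $\pi^n$,
where $\pi:=\min_JP(W=w_j)>0$.

The other constraints involve other weights, and are independent of this event. The
proof of the lower bound in Theorem \ref{main} uses nothing about the centers except
$p_n\to p$. Apply it after replacing the $j$-th coordinates of $p_n$ and $p$ by $q_j$
for $j\in J$. Every open interval now meets the corresponding set $q_jD$, so the bound
is finite. Hence, for some finite $C$, the other constraints hold with probability at
least $e^{-Cn}$ for all large $n$. It follows that $\PP(E_n)\ge\pi^ne^{-Cn}$
infinitely often.
\end{proof}

\section{Proof of Lemma \ref{tilt}}\label{prooflem}

\begin{proof}
Taking $t=0$ in the hypothesis shows that $c>0$. Let $B$ be the closed Euclidean ball
with center $0$ and radius $T:=2c/\delta$, and put
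$g_K(t):=\Lambda_K(t)-\langle t,y\rangle$. At every $t$, $g_K(t)$ increases to
$\Lambda(t)-\langle t,y\rangle>-c$. The compact sets $B\cap\{g_K\le-c\}$ therefore
decrease to the empty set, and we may fix $K$ such that $g_K>-c$ on $B$.

The smooth function $g_K(t)+c|t|^2/T^2$ is at most $0$ at the center of $B$ and
positive on its boundary. So it attains its minimum over $B$ at an interior point $t$,
where its gradient vanishes:
\[
z-y=-2ct/T^2 .
\]
Hence $|z-y|<2c/T=\delta$, and
\[
\langle t,z\rangle-\Lambda_K(t)=\langle t,z-y\rangle-g_K(t)\le-g_K(t)<c .\qedhere
\]
\end{proof}

\begin{rem}
The separate ingredients are classical. Exponential tilting goes back to Cram\'er,
and truncation combined with nested compact sets is used in the proof of Theorem
2.2.3 of \cite{DZ}. Penalizing a function to find an almost critical point is the
idea behind Ekeland's principle \cite{E}. A quadratic term is also what Gaussian
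smoothing, another known device for Cram\'er's lower bound, adds to a cumulant
generating function. The conditional mean in the upper bound follows Csisz\'ar's
treatment of convex sets \cite{Cs}, and the convex combination which ends the proof
of Theorem \ref{main} is taken from \cite{BC}. The simplification comes from
combining truncation and penalty in Lemma \ref{tilt}, and applying the resulting tilt
to $E_n$ itself.
\end{rem}

\begin{rem}
The proof in \cite{BC} treats the limiting cumulant generating function as finite
everywhere, which asks more of $W$ than is assumed, and its auxiliary LDP requires
$P_\theta$ to have full support. Neither condition is needed here.
\end{rem}

\end{document}
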